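# Inverting Wasserstein slicing on the whole Hilbert space: a sharp threshold for Lipschitz stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein slicing embeds multivariate distributions into a Hilbert space, but means, modes of variation and truncated expansions generally fall outside the range of the embedding. Interpreting them requires a stable inverse that is defined everywhere. We consider all probability distributions on a convex body in $\mathbb R^p$, $p\ge2$. We prove that the sliced quantile transformation has a left inverse on the whole Hilbert space that is Lipschitz into the sliced $q$-Wasserstein distance if and only if $q<\sqrt2$. One explicit inverse, with no tuning parameter, serves all $1\le q<\sqrt2$. For $q\ge\sqrt2$, the obstruction applies to every transformation into a normed space that is Lipschitz for the sliced 2-Wasserstein distance. In that distance, our inverse is Hölder with every exponent below $1/\sqrt2$. For $p\ge3$ it also attains the optimal Hölder exponent in the ordinary 2-Wasserstein distance. Under an eigengap condition, we deduce convergence rates for modes of variation in sliced distances, with exponents that do not depend on $p$ and without density estimation.

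## 1 Introduction

The transformation approach to distributional data maps each distribution to a Hilbert space, applies functional data analysis there, and maps the results back [18]. For univariate distributions the last step is well understood. Quantile functions form a closed convex subset of $L^2$, and the projection onto this set is 1-Lipschitz.

Chen and Müller [6] carried this approach to multivariate distributions by transforming each one-dimensional projection. They stress that the inverse must be available throughout the Hilbert space, since principal component analysis does not respect the range of the transformation. Their solution is a filtered back-projection with a frequency cutoff $\tau$. It is only an approximate inverse, its bias bound requires more than $p$ derivatives, and its stability bound grows like $\tau^p$. They list the regularization parameter and the curse of dimensionality in density estimation as limitations. This raises the question whether Wasserstein slicing has an exact inverse that is globally stable, as in the univariate case.

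Earlier work explains the difficulty. The sliced quantile transformation [4, 11] is an isometry for the sliced 2-Wasserstein distance. That distance is not geodesic [10, 16], so the range is not convex, and the root-$n$ theory for slice-averaged regression in [7] imposes convexity as an assumption. Comparisons between sliced and ordinary Wasserstein distances [5, 13, 21] control the inverse only on the range. Likewise, the triangle inequality controls a nearest-point projection only when one of its two arguments is in the range. General extension theorems provide Lipschitz maps from Hilbert space into uniformly convex and barycentric targets [2, 14], and recently into $L^1$ [15]. The last result extends the map from sliced quantile functions to sliced distribution functions, but the values of the extension need not come from any distribution.

We determine exactly when a Lipschitz inverse exists, for arbitrary distributions on a convex body of dimension $p\ge2$. Theorem 1 gives an explicit inverse that is Lipschitz into the sliced $q$-Wasserstein distance for every $q<\sqrt2$. Theorem 2 shows that this is impossible for $q\ge\sqrt2$, even if the sliced quantile transformation is replaced by any other Lipschitz map from the sliced 2-Wasserstein space to a normed space. Theorem 3 gives the statistical consequences.

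The construction uses several known devices: transport costs that are convex in the conditional law [9], entropies of distribution functions [19], smoothing at a scale set by the distance to a closed set [20], and negative Sobolev bounds for transport [12, 17]. The new ingredient is a functional that is bounded by the variance and yet strongly concave in the 1-Wasserstein distance. The counterexample places plane-wave perturbations, similar to those in [21], on a hierarchy of random point sets.

## 2 Preliminaries

### 2.1 Sliced Quantile Transformation

We assume throughout:

(D1) The set $D\subset\mathbb R^p$, $p\ge2$, is compact and convex with nonempty interior.

We choose units so that $D$ has diameter 1, and write $\mathcal P(D)$ for the probability measures on $D$. The unit sphere $\Theta$ carries the uniform probability measure $d\theta$. For $X\sim\mu$, let $\mu_\theta$ be the law of $\theta\cdot X$ and $F_\mu(\theta,\cdot)$ its distribution function. The sliced quantile transformation is
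$$Q(\mu)(\theta,s)=\inf\{z:F_\mu(\theta,z)\ge s\}.$$
It takes values in $\mathbb L=L^2(\Theta\times(0,1))$, whose norm is $\|\cdot\|$. A *global inverse* is a map $Q^\dagger:\mathbb L\to\mathcal P(D)$ with $Q^\dagger(Q(\mu))=\mu$ for all $\mu\in\mathcal P(D)$.

### 2.2 Metrics for Multivariate Distributions

Let $W_q$ be the $q$-Wasserstein distance, $1\le q<\infty$, and set
$$SW_q^q(\mu,\nu)=\int_\Theta W_q^q(\mu_\theta,\nu_\theta)\,d\theta,\qquad SW_{1,2}^2(\mu,\nu)=\int_\Theta W_1^2(\mu_\theta,\nu_\theta)\,d\theta .$$
Then $SW_2(\mu,\nu)=\|Q(\mu)-Q(\nu)\|$. The distances $SW_q$ increase with $q$ and metrize weak convergence on $\mathcal P(D)$, so the range of $Q$ is compact. We use freely that $W_q^q$ is jointly convex under mixtures, and that on the line $W_1$ is the $L^1$ distance between distribution functions. Positive constants $c,C$ may change from line to line.

## 3 A Global Inverse Transformation

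### 3.1 Two Concave Measures of Spread

Define
$$\varphi(u)=\frac23\int_0^1\{1-u^{1+t}-(1-u)^{1+t}\}\,dt,\qquad 0\le u\le1 .$$
For a compactly supported law $\pi$ on $\mathbb R$ with distribution function $G$, let $S=\min(G,1-G)$ be its *tail function*, and put
$$\Omega_1(\pi)=\int\varphi(G(x))\,dx,\qquad \Omega_2(\pi)=\iint\min\{\varphi(G(x)),\,2S(y)\}\,dx\,dy .$$
Both functionals are concave in $\pi$ and vanish at point masses.

### 3.2 Construction of the Inverse

For $a\in\mathbb L$, let
$$\delta(a)=\min_{\mu\in\mathcal P(D)}\|a-Q(\mu)\| .$$
This distance sets the scale of the two steps that follow.

The first step makes the slices consistent. A *plan* for $\mu\in\mathcal P(D)$ is a measurable family $\boldsymbol\pi=(\pi_{\theta,s})$ of laws on $\mathbb R$ such that $\int_0^1\pi_{\theta,s}\,ds=\mu_\theta$ for almost every $\theta$. Plans that agree almost everywhere are identified. A plan determines $\mu$ by the Cramér–Wold theorem. Over the convex set of all plans for all $\mu\in\mathcal P(D)$, we minimize
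$$\mathcal J_a(\boldsymbol\pi)=\int_\Theta\int_0^1\Big\{4\int(z-a(\theta,s))^2\,\pi_{\theta,s}(dz)-\Omega_2(\pi_{\theta,s})-\delta(a)\,\Omega_1(\pi_{\theta,s})\Big\}\,ds\,d\theta .$$

**Proposition 1.** *Under (D1), for each $a\in\mathbb L$ the functional $\mathcal J_a$ has a unique minimizer $\boldsymbol\pi^a$, and*
$$\iiint(z-a(\theta,s))^2\,\pi^a_{\theta,s}(dz)\,ds\,d\theta\le9\,\delta(a)^2. \tag{1}$$
*The distribution $\mu^a$ determined by $\boldsymbol\pi^a$ satisfies $SW_2(\mu^a,\mu)\le4\|a-Q(\mu)\|$ for all $\mu\in\mathcal P(D)$.*

The second step places a little mass in the gaps of the slices. Let $X\sim\mu$, $U$ and $T$ be independent, where $U$ is uniform on $D$ and $T$ has density
$$g(t)=\sqrt2\,(1+t)^{-1-\sqrt2},\qquad t>0.$$
Write $\mu K_\delta$ for the law of $e^{-\delta T}X+(1-e^{-\delta T})U$, which lies in $\mathcal P(D)$ by convexity. We define
$$Q^\dagger(a)=\mu^aK_{\delta(a)}. \tag{2}$$
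If $a=Q(\mu)$, then $\delta(a)=0$ and $\mu^a=\mu$, so $Q^\dagger$ is a global inverse. If $a$ is outside the range, $Q^\dagger(a)$ has a density on $D$.

## 4 Stability of Inverse Transformations

**Theorem 1.** *Under (D1), the global inverse (2) satisfies, for all $a,b\in\mathbb L$ and all $1\le q<\sqrt2$,*
$$SW_q(Q^\dagger(a),Q^\dagger(b))\le C(q,D)\,\|a-b\|. \tag{3}$$
*Moreover, with an absolute constant $C$ that depends neither on $p$ nor on $D$,*
$$SW_{1,2}(Q^\dagger(a),Q^\dagger(b))\le C\,\|a-b\|. \tag{4}$$

The range of $q$ in (3) cannot be enlarged by changing the inverse or by using another Lipschitz transformation.

**Theorem 2.** *Assume (D1) and let $q\ge\sqrt2$. Let $\Psi$ be a Lipschitz map from $(\mathcal P(D),SW_2)$ into a normed space. There is no Lipschitz map $\Lambda$ from the convex hull of $\Psi(\mathcal P(D))$ into $(\mathcal P(D),SW_q)$ such that $\Lambda(\Psi(\mu))=\mu$ for all $\mu\in\mathcal P(D)$.*

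In particular, $Q$ has a global inverse that is Lipschitz into $SW_q$ if and only if $q<\sqrt2$.

The following heuristic locates the threshold. Suppose that all slices have gaps of length $L$, and that two distributions differ by moving mass across these gaps in a fraction $L^{-2}$ of the directions. Their $SW_2$ distance is then of order 1. A path that stays within $SW_q$ distance of order 1 can keep only mass $L^{-q}$ inside the gaps. Moving unit mass through such a thin bridge costs $L^qL^{q(q-1)}$ in each affected direction. The average cost is $L^{q^2-2}$.

Theorem 1 also controls the quadratic distances.

**Corollary 1.** *Under (D1), for every $0<\alpha<1/\sqrt2$ and all $a,b\in\mathbb L$,*
$$SW_2(Q^\dagger(a),Q^\dagger(b))\le C(\alpha,D)\,\|a-b\|^\alpha .$$
*If $p\ge3$, then also*
$$W_2(Q^\dagger(a),Q^\dagger(b))\le C(p)\,\|a-b\|^{2/(p+2)},$$
*and no larger exponent is possible in the last inequality, even for $a,b$ in the range of $Q$.*

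Theorem 1 also yields an exact inverse of the Radon log quantile density transformation $\zeta=\log\partial_sQ(\mu)$ of [6]. Write $\theta\cdot D=[l_\theta,r_\theta]$. For measurable $\zeta$ with $e^{\zeta(\theta,\cdot)}$ integrable, set
$$a_\zeta(\theta,s)=l_\theta+(r_\theta-l_\theta)\frac{\int_0^se^{\zeta(\theta,u)}du}{\int_0^1e^{\zeta(\theta,u)}du}.$$
This recovers $Q(\mu)$ when $\mu$ has a positive density on $D$. The derivative of the ratio in a bounded direction $h$ is a covariance between $h$ and an indicator, so $\|a_\zeta-a_{\zeta'}\|\le\|\zeta-\zeta'\|_\infty$. Thus $\zeta\mapsto Q^\dagger(a_\zeta)$ is Lipschitz from the uniform metric into $SW_q$ for $q<\sqrt2$.

## 5 Estimation and Asymptotic Convergence

Let $\mu_1,\dots,\mu_n$ be independent and identically distributed random elements of $\mathcal P(D)$. Suppose that $X_i=Q(\mu_i)$ has mean $\xi$ and covariance operator $H$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\gamma_k$. Following [6, 18], the transformation modes of variation are
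$$m_k(\alpha)=Q^\dagger(\xi+\alpha\sqrt{\lambda_k}\,\gamma_k).$$

We observe $N_i\ge N$ independent draws from each $\mu_i$, with empirical measure $\hat\mu_i$. Let $\hat\xi,\hat H,\hat\lambda_k,\hat\gamma_k,\hat m_k$ be the sample versions computed from $\hat X_i=Q(\hat\mu_i)$, with signs chosen so that $\langle\hat\gamma_k,\gamma_k\rangle\ge0$. The $K$-component representations are
$$\hat\mu_{i,K}=Q^\dagger\Big(\hat\xi+\sum_{k\le K}\langle\hat X_i-\hat\xi,\hat\gamma_k\rangle\hat\gamma_k\Big).$$

**Theorem 3.** *Assume (D1), and let $1\le q<\sqrt2$ and $\varepsilon_N=N^{-1/4}$. For every $K$,*
$$\frac1n\sum_{i=1}^nE\,SW_q^2(\hat\mu_{i,K},\mu_i)\le C(q,D)\Big(\sum_{k>K}\lambda_k+\varepsilon_N^2\Big).$$
*If $\sigma_K=\min_{k\le K}(\lambda_k-\lambda_{k+1})>0$, then for every $\alpha_0>0$,*
$$E\max_{k\le K}\sup_{|\alpha|\le\alpha_0}SW_q(\hat m_k(\alpha),m_k(\alpha))\le C(q,D)\Big(1+\frac{\alpha_0}{\sigma_K}\Big)(n^{-1/2}+\varepsilon_N).$$
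*If the $\mu_i$ have densities between $1/M_0$ and $M_0$ on $D$, both bounds also hold with $\varepsilon_N=M_0N^{-1/2}$.*

For densities bounded above and below, $N\ge n$ therefore gives root-$n$ convergence of the modes in every dimension. The corresponding bound in [6] is $\tau^pn^{-1/2}$, for smooth densities and $N$ of order at least $n^r$ with $r>1+p/4$. That bound concerns regularized log quantile density modes in $SW_2$, so both the targets and the metrics differ from ours.

## 6 Conclusion and Limitations

On a convex body of dimension at least two, Wasserstein slicing has an exact global inverse that is Lipschitz into $SW_q$ precisely for $q<\sqrt2$. The constant in (3) depends on the domain and hence on its dimension, while the constant in (4) does not. We do not claim that the Hölder exponent $1/\sqrt2$ for $SW_2$ is optimal. Theorem 2 does not exclude better behavior on classes of densities with uniform bounds. Finally, the inverse is defined through infinite-dimensional convex programs, and we have not analyzed their discretization.

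## References

[1] L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

[2] K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geometric and Functional Analysis*, 2:137–172, 1992.

[3] S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the AMS*, 261, 2019.

[4] N. Bonneel, J. Rabin, G. Peyré and H. Pfister. Sliced and Radon Wasserstein barycenters of measures. *Journal of Mathematical Imaging and Vision*, 51:22–45, 2015.

[5] G. Carlier, A. Figalli, Q. Mérigot and Y. Wang. Sharp comparisons between sliced and standard 1-Wasserstein distances. arXiv:2510.16465, 2025.

[6] H. Chen and H.-G. Müller. Functional data analysis for multivariate distributions through Wasserstein slicing. *NeurIPS*, 2025.

[7] H. Chen and H.-G. Müller. Sliced Wasserstein regression. arXiv:2306.10601, 2023.

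[8] D. Bosq. *Linear Processes in Function Spaces*. Springer, 2000.

[9] N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali. Kantorovich duality for general transport costs and applications. *Journal of Functional Analysis*, 273:3327–3405, 2017.

[10] J. Kitagawa and A. Takatsu. Sliced optimal transport: is it a suitable replacement? arXiv:2311.15874, 2023.

[11] S. Kolouri, S. R. Park and G. K. Rohde. The Radon cumulative distribution transform and its application to image classification. *IEEE Transactions on Image Processing*, 25:920–934, 2016.

[12] M. Ledoux. On optimal matching of Gaussian samples. *Zapiski Nauchnykh Seminarov POMI*, 457, 2017.

[13] C. Letrouit and Q. Mérigot. Embedding large subsets of Wasserstein spaces into Banach spaces. arXiv:2610.12029, 2026.

[14] M. Mendel and A. Naor. Spectral calculus and Lipschitz extension for barycentric metric spaces. *Analysis and Geometry in Metric Spaces*, 1:163–199, 2013.

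[15] A. Naor. De-Höldering factorization. arXiv:2609.07564, 2026.

[16] S. Park and D. Slepčev. Geometry and analytic properties of the sliced Wasserstein space. arXiv:2311.05134, 2023.

[17] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*, 24:1489–1501, 2018.

[18] A. Petersen and H.-G. Müller. Functional data analysis for density functions by transformation to a Hilbert space. *Annals of Statistics*, 44:183–218, 2016.

[19] M. Rao, Y. Chen, B. C. Vemuri and F. Wang. Cumulative residual entropy: a new measure of information. *IEEE Transactions on Information Theory*, 50:1220–1228, 2004.

[20] H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Transactions of the AMS*, 36:63–89, 1934.

[21] A. Zighem. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888, 2026.

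## A Proofs

### A.1 Proof of Proposition 1

Let $\pi,\pi'$ be laws on a common interval of length at most 1, with distribution functions $G,G'$. Put $\Delta=G-G'$. Let $\bar\pi=(\pi+\pi')/2$ have distribution function $\bar G$ and tail function $S$, so that $|\Delta|\le2S$. For $S(x)>0$, define
$$\ell(x)=|\{y:S(y)\ge S(x)/2\}|.$$
This set is an interval containing $x$, and it has positive length by right continuity. Integrals involving $\ell$ are taken over $\{S>0\}$. For $\delta\ge0$ and $\Omega=\Omega_2+\delta\Omega_1$, let
$$\Gamma_\delta(\pi,\pi')=\Omega(\bar\pi)-\tfrac12\Omega(\pi)-\tfrac12\Omega(\pi').$$

**Lemma 1.** *If $0\le\varrho<2\omega$, then $\int S^\omega\ell^{\varrho-1}dx\le C(\omega,\varrho)\operatorname{Var}(\bar\pi)^{\varrho/2}$.*

*Proof.* Let $E_j=\{2^{-j-1}<S\le2^{-j}\}$, $j\ge1$. For $x\in E_j$, the interval defining $\ell(x)$ contains $E_j$, so $\int_{E_j}\ell^{-1}dx\le1$. It is contained in $\{S>2^{-j-2}\}$, so Chebyshev's inequality gives $\ell(x)\le4\cdot2^{j/2}\operatorname{Var}(\bar\pi)^{1/2}$. Hence $E_j$ contributes at most $4^\varrho2^{-j(\omega-\varrho/2)}\operatorname{Var}(\bar\pi)^{\varrho/2}$. Sum over $j$. ∎

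**Lemma 2.** *The following hold.*

*(a) For $Z\sim\pi$ and $z\in\mathbb R$, $0\le\Omega_1(\pi)\le E|Z-z|$ and $0\le\Omega_2(\pi)\le3\operatorname{Var}(\pi)$.*

*(b) $|\Omega_1(\pi)-\Omega_1(\pi')|\le W_1(\pi,\pi')$ and $|\Omega_2(\pi)-\Omega_2(\pi')|\le3W_1(\pi,\pi')$.*

*(c) For $0<\kappa\le1$,*
$$\Gamma_\delta(\pi,\pi')\ge\frac{\kappa^2}{48}\int(\ell+\delta)\,S^{\kappa-1}\Delta^2\,dx .$$

*(d) $W_1^2(\pi,\pi')\le C\,\Gamma_\delta(\pi,\pi')$ for an absolute constant $C$.*

*Proof.* Differentiating under the integral sign gives
$$|\varphi'|\le1,\qquad0\le\varphi(u)\le\min(u,1-u),\qquad-\varphi''(u)\ge\frac{\kappa^2}3\min(u,1-u)^{\kappa-1}.$$
For the last bound, restrict the integral to $t\le\kappa$. The first two bounds imply (b) and the bound on $\Omega_1$.

Let $I(u)=G^{-1}(1-u)-G^{-1}(u)$ for $0<u<1/2$, and $I(u)=0$ for $u\ge1/2$. The tail function of $\pi$ exceeds $u$ on a set of length at most $I(u)$. Also $\int I^2\le2\operatorname{Var}(\pi)$. The layer-cake formula and the Cauchy–Schwarz inequality give
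$$\Omega_2(\pi)\le\int_0^\infty I(u)I(u/2)\,du\le2\sqrt2\operatorname{Var}(\pi),$$
which proves (a).

For $u$ between $G(x)$ and $G'(x)$ we have $\min(u,1-u)\le2S(x)$. Therefore
$$\varphi(\bar G(x))-\tfrac12\varphi(G(x))-\tfrac12\varphi(G'(x))\ge\frac{\kappa^2}{48}S(x)^{\kappa-1}\Delta(x)^2. \tag{5}$$
The integrand of $\Omega_2$ is concave in the law, so its midpoint gap is nonnegative for all $(x,y)$. If $S(y)\ge S(x)/2$, its value at $\bar\pi$ is $\varphi(\bar G(x))$, and its midpoint gap is at least the left side of (5). Integrating over these $y$ and adding the contribution of $\delta\Omega_1$ proves (c). Finally,
$$\Big(\int|\Delta|\Big)^2\le\int\ell S^{-1/2}\Delta^2\cdot\int S^{1/2}\ell^{-1},$$
so (d) follows from (c) and Lemma 1. ∎

*Proof of Proposition 1.* For plans $\boldsymbol\pi,\boldsymbol\pi'$ and $\delta=\delta(a)$, write
$$d^2=\iint W_1^2(\pi_{\theta,s},\pi'_{\theta,s})\,ds\,d\theta,\qquad\Gamma=\iint\Gamma_\delta(\pi_{\theta,s},\pi'_{\theta,s})\,ds\,d\theta .$$
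Almost every $\pi_{\theta,s}$ is supported on $\theta\cdot D$, so Lemma 2 applies.

The set of plans is complete for $d$. Indeed, a Cauchy sequence converges to a measurable family of laws. A subsequence of the associated distributions converges weakly to some $\mu\in\mathcal P(D)$, and the limit family is a plan for $\mu$.

By Lemma 2(b), $\mathcal J_a$ is continuous for $d$. It is bounded below, and Lemma 2(d) gives
$$\tfrac12\mathcal J_a(\boldsymbol\pi)+\tfrac12\mathcal J_a(\boldsymbol\pi')-\mathcal J_a\big(\tfrac12(\boldsymbol\pi+\boldsymbol\pi')\big)=\Gamma\ge d^2/C. \tag{6}$$
Thus minimizing sequences are Cauchy, and the minimizer exists and is unique.

Let $M^2$ be the left side of (1). Lemma 2(a) gives $\mathcal J_a(\boldsymbol\pi^a)\ge M^2-\delta M$. The point masses at $Q(\mu)(\theta,s)$ form a plan for $\mu$, of cost $4\|a-Q(\mu)\|^2$. Hence $M^2-\delta M\le4\delta^2$, so $M\le3\delta$. Joint convexity and the triangle inequality now give $SW_2(\mu^a,\mu)\le M+\|a-Q(\mu)\|\le4\|a-Q(\mu)\|$. ∎

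### A.2 Proof of Theorem 1

On the slice in direction $\theta$, the operator $K_\delta$ acts as the Markov kernel that sends $y$ to
$$e^{-\delta T}y+(1-e^{-\delta T})V,\qquad V=\theta\cdot U.$$
We denote this kernel by $K_\delta$ as well. It does not increase any $W_q$ distance.

**Lemma 3.** *Let $1<q<\sqrt2$ and $\delta>0$, and let $\pi,\pi'$ be laws on $\theta\cdot D$. Then*
$$W_q^q(\pi K_\delta,\pi'K_\delta)\le C(q,D)\,\Gamma_\delta(\pi,\pi')^{q/2}\big\{1+\operatorname{Var}(\bar\pi)/\delta^2\big\}^{1-q/2}.$$

*Proof.* Let $k(y,x)$ be the transition density from $y$ to $x$, and let $f$ be the density of $\bar\pi K_\delta$.

*Step 1: two transitions are dominated by one.* Two independent transitions send $y$ to
$$e^{-\delta(T+T')}y+(1-e^{-\delta(T+T')})\,\theta\cdot U'',$$
where $U''$ is a convex combination of $U$ and $U'$ with weights determined by $(T,T')$. One of the weights is at least $1/2$. Given $(T,T')$, the vector $U''$ therefore lies in $D$ and has density at most $2^p/|D|$. Moreover, $g*g(t)\le2g(t/2)\le Cg(t)$. It follows that
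$$\int f(x)k(x,z)\,dx\le Cf(z)\quad\text{for almost every }z. \tag{7}$$

*Step 2: a lower bound for $f$.* Fix a ball $B(x_0,r)\subset D$ and let $z_0=\theta\cdot x_0$. The event $V\le z_0-r/2$ has probability at least $c(D)$. Let $z_0\le x<y$ with $y\in\theta\cdot D$. Given $V=v\le z_0-r/2$, the transition density from $y$ to $x$ is
$$\frac{g(t)}{\delta(x-v)},\qquad t=\frac1\delta\log\frac{y-v}{x-v}\le\frac{2(y-x)}{r\delta}.$$
Since $x-v\le1$, we obtain $k(y,x)\ge c\,\delta^{\sqrt2}(\delta+|y-x|)^{-1-\sqrt2}$. The same bound holds for $y<x\le z_0$ by symmetry.

By the definition of $\ell$, each of $(x,x+\ell(x)]$ and $[x-\ell(x),x)$ has $\bar\pi$-mass at least $S(x)/2$ when $x$ is not an atom. Use the first interval if $x\ge z_0$ and the second otherwise. Almost everywhere on $\{S>0\}$, this gives
$$f\ge c\,S\,\delta^{\sqrt2}(\ell+\delta)^{-1-\sqrt2}. \tag{8}$$

*Step 3: a weighted bound for $\Delta$.* Put $\beta=2(q-1)/(2-q)$ and $\varrho=\sqrt2\,\beta$. The condition $q<\sqrt2$ is equivalent to $\varrho<2$. We can therefore choose $\kappa\in(0,1]$ so that $\omega=1-\kappa(1+\beta)>\varrho/2$. With $w=(\ell+\delta)S^{\kappa-1}$, Hölder's inequality gives
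$$\int|\Delta|^qf^{1-q}\le\Big(\int w\Delta^2\Big)^{q/2}\Big(\int w^{-1-\beta}f^{-\beta}\Big)^{1-q/2}. \tag{9}$$
The first integral on the right is at most $C\Gamma_\delta(\pi,\pi')$ by Lemma 2(c). By (8) and Lemma 1, the second is at most
$$C\int\frac{S^\omega(1+\ell/\delta)^\varrho}{\ell+\delta}\le C\int S^\omega(\ell^{-1}+\delta^{-\varrho}\ell^{\varrho-1})\le C\{1+\operatorname{Var}(\bar\pi)/\delta^2\}.$$

*Step 4: transport.* Let $\tilde\Delta$ be the difference of the distribution functions of $\pi K_\delta$ and $\pi'K_\delta$. Given $(T,V)$, the transition is an affine map with slope in $(0,1)$. A change of variables therefore shows that $|\tilde\Delta(z)|\le\int|\Delta(x)|k(x,z)\,dx$ almost everywhere. By Hölder's inequality and (7),
$$|\tilde\Delta(z)|^q\le Cf(z)^{q-1}\int|\Delta(x)|^qf(x)^{1-q}k(x,z)\,dx .$$
Thus $\tilde\Delta=0$ almost everywhere on $\{f=0\}$, and $\int|\tilde\Delta|^qf^{1-q}\le C\int|\Delta|^qf^{1-q}$.

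The curve $(1-t)\pi K_\delta+t\pi'K_\delta$ solves the continuity equation with flux $\tilde\Delta$, and its density is at least $2\min(t,1-t)f$. The $W_q$ distance between the endpoints of such a curve is at most the time integral of the $L^q$ norm of its velocity [1, Theorem 8.3.1]. Since $\int_0^1\{2\min(t,1-t)\}^{1/q-1}dt=q$,
$$W_q^q(\pi K_\delta,\pi'K_\delta)\le q^q\int|\tilde\Delta|^qf^{1-q}.$$
Combining this with (9) proves the lemma. ∎

*Proof of Theorem 1.* Let $t=\|a-b\|$, $\delta=\delta(a)$ and $\delta'=\delta(b)$. We may assume $\delta'\le\delta$, and we have $\delta-\delta'\le t$. Define $d$ and $\Gamma$ as in Section A.1, for the plans $\boldsymbol\pi^a,\boldsymbol\pi^b$. By (6) and the minimality of both plans,
$$2\Gamma\le\mathcal J_a(\boldsymbol\pi^b)-\mathcal J_a(\boldsymbol\pi^a)+\mathcal J_b(\boldsymbol\pi^a)-\mathcal J_b(\boldsymbol\pi^b).$$
If $e^a(\theta,s)$ denotes the mean of $\pi^a_{\theta,s}$, the right side equals
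$$8\langle a-b,\,e^a-e^b\rangle+(\delta-\delta')\iint\{\Omega_1(\pi^a_{\theta,s})-\Omega_1(\pi^b_{\theta,s})\}\,ds\,d\theta .$$
This is at most $9td$, because the mean and $\Omega_1$ are 1-Lipschitz for $W_1$. Since $d^2\le C\Gamma$, we obtain, with absolute constants,
$$\Gamma\le Ct^2,\qquad d\le Ct. \tag{10}$$

Using the same $X,U,T$ for both kernels gives
$$W_q(\mu^bK_\delta,\mu^bK_{\delta'})\le(ET^q)^{1/q}\,t,$$
and $ET^q<\infty$ for $q<\sqrt2$. This bound passes to every slice. It remains to compare $\mu^aK_\delta$ with $\mu^bK_\delta$. By contraction and joint convexity, their $SW_{1,2}$ distance is at most $d$. This proves (4), and also (3) for $q=1$.

Let $1<q<\sqrt2$. If $t\ge\delta$, then (1) gives
$$SW_q(\mu^aK_\delta,\mu^bK_\delta)\le SW_2(\mu^a,\mu^b)\le3\delta+t+3\delta'\le7t .$$
If $t<\delta$, let $\bar\pi_{\theta,s}=(\pi^a_{\theta,s}+\pi^b_{\theta,s})/2$. Bounding its variance by its second moment about $a(\theta,s)$ and using (1), we find
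$$\iint\operatorname{Var}(\bar\pi_{\theta,s})\,ds\,d\theta\le\tfrac12\{9\delta^2+(3\delta'+t)^2\}\le13\delta^2 .$$
Joint convexity, Lemma 3, Hölder's inequality and (10) now yield
$$SW_q^q(\mu^aK_\delta,\mu^bK_\delta)\le\iint W_q^q(\pi^a_{\theta,s}K_\delta,\pi^b_{\theta,s}K_\delta)\,ds\,d\theta\le C\,\Gamma^{q/2}\le Ct^q .$$
This proves (3). ∎

### A.3 Proof of Theorem 2

We first construct measures on $\mathbb R^p$, and rescale at the end. Constants depend only on $p$ unless stated otherwise.

**Lemma 4.** *There are $c_0\in(0,1)$ and $C_0$ with the following property. For all sufficiently large $k$, there are a finite set $\mathcal X\subset\mathbb R^p$ and probability measures $\mu,\nu$ on $\mathcal X$ such that, with $\eta=k^{1-p}$:*

*(a) Distinct points of $\mathcal X$ are at distance at least $c_0$, and $\sum_{y\in\mathcal X}1/\max(|x-y|,1)\le C_0$ for all $x\in\mathbb R^p$.*

*(b) $SW_1(\mu,\nu)+SW_2^2(\mu,\nu)\le C_0\eta$.*

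*(c) If $|\theta-e_1|\le1/k$, then*
$$\int_{\{z:\operatorname{dist}(z,\theta\cdot\mathcal X)>c_0\}}|F_\mu-F_\nu|(\theta,z)\,dz\ge c_0 .$$

*Proof.* Fix a nonzero smooth function $\chi\ge0$, supported in $B(0,1/8)$, whose hyperplane integrals are at most $1/4$. Let $h=\partial_1\{\chi(x)\cos(kx_1)\}$. By the divergence theorem,
$$\Phi(\theta,z):=\int_{\theta\cdot x\le z}h\,dx=\theta_1\int_{\theta\cdot x=z}\chi(x)\cos(kx_1).$$
Thus $|\Phi|\le1/4$, and $\Phi=0$ for $|z|>1/8$. Integrating by parts $p$ times within the hyperplane gives $|\Phi|\le C\{1+k(1-\theta_1^2)^{1/2}\}^{-p}$. Therefore
$$\iint|\Phi|\,dz\,d\theta\le C\eta. \tag{11}$$
If $|\theta-e_1|\le1/k$, then $|\cos(k\theta\cdot x)-\cos(kx_1)|\le1/8$ on the support of $\chi$. Since $\int\chi\cos^2(kx_1)\to\frac12\int\chi$, for large $k$ we have
$$\int|\Phi(\theta,z)|\,dz\ge\int\Phi(\theta,z)\cos(kz)\,dz=\theta_1\int\chi\cos(kx_1)\cos(k\theta\cdot x)\,dx\ge\frac14\int\chi. \tag{12}$$

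Partition $[-1/2,1/2]^p$ into $N=n^p$ congruent cubes $B_i$, and choose $x_i\in B_i$ independently and uniformly. Let $\mu$ give $x_i$ mass $1/N$, and let $\nu$ give it mass $(1+\int_{B_i}h)/N$. Since $\int h=0$, the measure $\nu$ is a probability for large $n$. Only cubes meeting the hyperplane contribute to the difference between $N(F_\nu-F_\mu)$ and $\Phi$, so this difference is at most $C\|h\|_\infty/n$. Take $k$ so large that $\eta\le1/4$, and then $n$ so large that, for every choice of the points,
$$|N(F_\nu-F_\mu)-\Phi|\le\eta\,\mathbf 1_{\{|z|\le1/4\}}. \tag{13}$$
In particular, $|F_\nu-F_\mu|\le1/(2N)$ and $SW_1(\mu,\nu)\le C\eta/N$.

For almost every $\theta$ the projected points are distinct. Since $|F_\nu-F_\mu|\le1/(2N)$, the monotone coupling moves mass only between neighboring points. Hence
$$W_2^2(\mu_\theta,\nu_\theta)=\int\operatorname{gap}(\theta,z)\,|F_\nu-F_\mu|(\theta,z)\,dz,$$
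where $\operatorname{gap}(\theta,z)\le\sqrt p$ is the length of the gap containing $z$, and is zero outside the range of the projected points.

A subset of the cube of volume $v$ contains no $x_i$ with probability at most $e^{-Nv}$. For $|z|\le1/4$ and $t\le1/8$, each of the two slabs of width $t$ adjacent to $\{\theta\cdot x=z\}$ meets the cube in volume at least $ct$. Thus $P(\operatorname{gap}(\theta,z)>2t)\le2e^{-cNt}$, and $E\operatorname{gap}(\theta,z)\le C/N$. By (11) and (13),
$$E\,SW_2^2(\mu,\nu)\le C\eta/N^2.$$
The expected number of pairs at distance less than $c_0/N$ is at most $CN^2(c_0/N)^p$, which is below $1/4$ for small $c_0$. By Markov's inequality, there is a realization with no such pair and with $SW_2^2(\mu,\nu)\le C\eta/N^2$. Fix it.

A ball of radius $r\ge1/n$ contains at most $CNr^p$ of the points. Summing over dyadic shells and using $p\ge2$ gives
$$\sum_i1/\max(N|x-x_i|,1)\le C\quad\text{for all }x.$$
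The set of $z$ within $c_0/N$ of a projected point has length at most $2c_0$. For $|\theta-e_1|\le1/k$, (12) and (13) show that the integral of $N|F_\nu-F_\mu|$ over its complement is at least $\frac14\int\chi-\eta-c_0$. This exceeds $c_0$ when $c_0$ is small and $k$ is large. Dilating the points by $N$ gives (a)–(c). ∎

*Proof of Theorem 2.* Since $SW_q$ increases with $q$, we may assume $q=\sqrt2$.

*Step 1: superposition of scales.* Fix an integer $J$. No constant below depends on $J$. Let $A$ be a sufficiently large constant depending only on $p$. For $j=1,\dots,J$, apply Lemma 4 with $k=k_j$, put $\eta_j=k_j^{1-p}$, and dilate the result by $L_j=\eta_j^{-1/2}$. Call the dilated objects $\mathcal X_j,\mu_j,\nu_j$. Let
$$R_0=0,\qquad R_j=\max\Big\{L_j\,\#\mathcal X_j,\ \sum_{i\le j}\max_{x\in\mathcal X_i}|x|\Big\}.$$
Choose the $k_j$ successively so that
$$k_{j+1}\ge2k_j,\qquad L_{j+1}\ge AR_j/\eta_j. \tag{14}$$
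In particular, $L_{j+1}\ge AL_j$. Define
$$\mu=\mu_1*\cdots*\mu_J,\qquad\nu=\nu_1*\cdots*\nu_J,\qquad\mathcal Y_j=\mathcal X_j+\cdots+\mathcal X_J,\qquad\mathcal Y_{J+1}=\{0\}.$$

Lemma 4(b) gives $SW_2^2(\mu_j,\nu_j)\le C_0$ and $SW_1(\mu_j,\nu_j)\le C_0/L_j$. The second bound implies that the mean vectors of $\mu_j$ and $\nu_j$ differ by at most $C/L_j$. Adding independent optimal couplings in each direction therefore gives
$$SW_2^2(\mu,\nu)\le C_0J+\Big(\sum_jC/L_j\Big)^2\le CJ. \tag{15}$$

*Step 2: mass away from the atoms is costly.* By (14), distinct points of $\mathcal Y_j$ are at distance at least $c_0L_j$. We claim that
$$P_j(x):=\sum_{y\in\mathcal Y_j}\frac{L_j}{\max(|x-y|,L_j)}\le2C_0\quad\text{for all }x.$$
For $j=J$ this follows from Lemma 4(a). For $j<J$, at most one $w\in\mathcal Y_{j+1}$ satisfies $|x-w|<c_0L_{j+1}/2$, and its cluster $w+\mathcal X_j$ contributes at most $C_0$. Every point $y$ of any other cluster $w+\mathcal X_j$ satisfies $|x-y|\ge(c_0/4)\max(|x-w|,L_{j+1})$. These clusters contribute at most $4R_jP_{j+1}(x)/(c_0L_{j+1})$, which is at most $C_0$ by downward induction and (14). The claim follows.

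The set $\{\theta:|\theta\cdot v|\le t\}$ has measure at most $Ct/|v|$. A union bound therefore gives, for every $x$ and $t>0$,
$$\big|\{\theta:\ |\theta\cdot(x-y)|\le t\text{ for some }y\in\mathcal Y_j\text{ with }|x-y|>c_0L_j/2\}\big|\le C_1t/L_j. \tag{16}$$

Let $O_j=\{x:\operatorname{dist}(x,\mathcal Y_j)>c_0L_j/2\}$. The support of $\mu$ lies within $R_{j-1}\le L_j/A$ of $\mathcal Y_j$. Taking $t=L_j/(2C_1)$ in (16), we see that each $x\in O_j$ satisfies $\operatorname{dist}(\theta\cdot x,\operatorname{supp}\mu_\theta)\ge L_j/(4C_1)$ for at least half of the directions. The $L_j$ grow geometrically, so $\sum_jL_j^q\mathbf 1_{O_j}(x)$ is at most twice its largest term. For every compactly supported probability measure $\rho$, it follows that
$$\sum_jL_j^q\,\rho(O_j)\le C\iint\operatorname{dist}(\theta\cdot x,\operatorname{supp}\mu_\theta)^q\,\rho(dx)\,d\theta\le C\,SW_q^q(\rho,\mu). \tag{17}$$

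*Step 3: mass must cross the gaps at every scale.* The sets
$$\Theta_j=\{\theta:1/(2k_j)<|\theta-e_1|\le1/k_j\}$$
are disjoint and satisfy $c\eta_j\le|\Theta_j|\le C\eta_j$. Let $\mathcal G_j(\theta)=\{z:\operatorname{dist}(z,\theta\cdot\mathcal Y_j)>c_0L_j\}$, and define the pseudometric
$$d_j(\rho,\rho')=\int_{\Theta_j}\int_{\mathcal G_j(\theta)}|F_\rho-F_{\rho'}|\,dz\,d\theta .$$
We show that
$$L_j\,d_j(\mu,\nu)\ge c. \tag{18}$$

Let $\mu'=\mu_{j+1}*\cdots*\mu_J$, and define $\nu'$ likewise, with both equal to the point mass at 0 when $j=J$. The factors of index below $j$ move points by less than $c_0L_j$, so they do not affect distribution functions on $\mathcal G_j(\theta)$. Also $SW_1(\mu',\nu')\le\sum_{i>j}C_0/L_i\le2C_0/(AL_j)$. Hence
$$d_j(\mu,\nu)\ge d_j(\mu_j*\mu',\nu_j*\mu')-\frac{2C_0}{AL_j}.$$
The difference of distribution functions in the first term on the right is
$$\sum_{w\in\mathcal Y_{j+1}}\mu'(\{w\})\,(F_{\mu_j}-F_{\nu_j})(\theta,z-\theta\cdot w).$$
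The summand for $w$ vanishes unless $|z-\theta\cdot w|\le R_j$.

Call $w$ *isolated* for $\theta$ if $|\theta\cdot(w-w')|>3R_j$ for all other $w'\in\mathcal Y_{j+1}$. If $w$ is isolated and $|z-\theta\cdot w|\le R_j$, all other summands vanish, and all other projected clusters are farther than $c_0L_j$ from $z$. By Lemma 4(c), for $\theta\in\Theta_j$ each isolated $w$ thus contributes at least $c_0L_j\,\mu'(\{w\})$ to the integral over $\mathcal G_j(\theta)$.

For $j<J$, (16) and (14) show that a given $w$ fails to be isolated on a set of directions of measure at most $3C_1\eta_j/A$. For $j=J$ it is always isolated. Therefore
$$d_j(\mu,\nu)\ge c_0L_j\Big(|\Theta_j|-\frac{3C_1\eta_j}A\Big)-\frac{2C_0}{AL_j}.$$
Since $\eta_jL_j^2=1$, this proves (18) for large $A$.

*Step 4: the cost of a short step.* Let $(Z,Z')$ be an optimal coupling of $\rho_\theta$ and $\rho'_\theta$. The integral of $|F_\rho-F_{\rho'}|$ over $\mathcal G_j(\theta)$ is at most the expected length of the part of $\mathcal G_j(\theta)$ between $Z$ and $Z'$. That part is empty unless $\operatorname{dist}(Z,\theta\cdot\mathcal Y_j)>c_0L_j/2$ or $|Z-Z'|>c_0L_j/2$. The first event has probability at most $\rho(O_j)$. By Hölder's inequality, the integral is at most
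$$W_q(\rho_\theta,\rho'_\theta)\,\rho(O_j)^{1-1/q}+(c_0L_j/2)^{1-q}\,W_q^q(\rho_\theta,\rho'_\theta).$$

Put $v_j^q=\int_{\Theta_j}W_q^q(\rho_\theta,\rho'_\theta)\,d\theta$. Because $q^2=2$, we have $L_j\eta_j^{1-1/q}=L_j^{2/q-1}=L_j^{q-1}$. Integrating over $\Theta_j$ thus gives
$$L_j\,d_j(\rho,\rho')\le Cv_j\{L_j^q\rho(O_j)\}^{1-1/q}+CL_Jv_j^q .$$
Now sum over $j$, using Hölder's inequality, the disjointness of the $\Theta_j$, and (17):
$$\sum_jL_j\,d_j(\rho,\rho')\le C\,SW_q(\rho,\rho')\,SW_q^{q-1}(\rho,\mu)+CL_J\,SW_q^q(\rho,\rho'). \tag{19}$$

*Step 5: conclusion.* Suppose that $\Psi$ and $\Lambda$ exist, and let $B$ be the product of their Lipschitz constants. Translating and dilating $D$ leaves $B$ unchanged, so we may assume $\mu,\nu\in\mathcal P(D)$. The curve
$$\rho_t=\Lambda\big((1-t)\Psi(\mu)+t\Psi(\nu)\big)$$
joins $\mu$ to $\nu$. By (15), it is $M$-Lipschitz for $SW_q$ with $M=CB\sqrt J$. Apply (19) to the consecutive points $\rho_{i/n},\rho_{(i+1)/n}$ and sum over $i$. By (18) and the triangle inequality for $d_j$,
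$$cJ\le CM^q+CL_JM^qn^{1-q}.$$
Letting $n\to\infty$ gives $J\le CB^qJ^{1/\sqrt2}$. This is false for large $J$. ∎

### A.4 Proof of Corollary 1

Since $D$ has diameter 1, $SW_2^2\le\min(1,SW_q^q)$ for $q\le2$. The first claim follows from (3), on taking $q<\sqrt2$ with $q\ge\max(1,2\alpha)$.

For $p\ge3$ and measures on a unit ball, Zighem proves $W_2\le C(p)\,SW_{1,2}^{2/(p+2)}$ [21, Lemmas 3.2 and 3.4, Remark 3.6]. Together with (4), this gives the second claim. By [21, Theorem 1.1], no inequality $W_2\le C\,SW_2^\alpha$ holds for all measures on a ball when $\alpha>2/(p+2)$. As $D$ contains a ball, the exponent is optimal. ∎

### A.5 Proof of Theorem 3

We first show that $E\|\hat X_i-X_i\|^2\le2\varepsilon_N^2$. Condition on $\mu_i$ and fix a slice with distribution function $F$. In general,
$$E\,W_2^2\le E\,W_1\le N^{-1/2}\int\sqrt{F(1-F)}\le N^{-1/2}.$$
If the slice has density $f$, then [3, Theorem 5.1] gives
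$$E\,W_2^2\le\frac2{N+1}\int\frac{F(1-F)}f .$$
Under the density bounds, $f$ is within a factor $M_0$ of the section volume of $D$, which is unimodal by Brunn's theorem. Hence $\min(F,1-F)\le M_0^2f$ on $\theta\cdot D$, and the integral is at most $M_0^2$.

The empirical principal affine subspace minimizes the mean squared residual of the $\hat X_i$. Comparing it with $\xi+\operatorname{span}(\gamma_1,\dots,\gamma_K)$ bounds the expected mean squared residual by $2\sum_{k>K}\lambda_k+4\varepsilon_N^2$. Since $\mu_i=Q^\dagger(X_i)$, the first assertion follows from (3) and the triangle inequality.

All $X_i$ and $\hat X_i$ lie in a fixed ball of radius 1 in $\mathbb L$. Comparing first with the sample moments of the $X_i$ gives
$$E\|\hat\xi-\xi\|+E\|\hat H-H\|_{\rm op}\le C(n^{-1/2}+\varepsilon_N).$$
For $k\le K$, [8, Lemmas 4.2 and 4.3] give
$$|\hat\lambda_k-\lambda_k|\le\|\hat H-H\|_{\rm op},\qquad\|\hat\gamma_k-\gamma_k\|\le2\sqrt2\,\sigma_K^{-1}\|\hat H-H\|_{\rm op}.$$
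Since $\sigma_K\le\lambda_k\le1$, it follows that
$$\big\|\hat\lambda_k^{1/2}\hat\gamma_k-\lambda_k^{1/2}\gamma_k\big\|\le4\sigma_K^{-1}\|\hat H-H\|_{\rm op}.$$
Applying (3) to the arguments of $\hat m_k(\alpha)$ and $m_k(\alpha)$ proves the second assertion. ∎
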